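# A SHARP THRESHOLD FOR THE DIMENSION-FREE COMMUNICATION COST OF DISTRIBUTED OPTIMIZATION WITH NEARLY CONVEX LOCAL OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network that minimizes the average of private $L_f$-Lipschitz functions under a convex inequality constraint, within a ball of radius $R$. Only the average has to be convex or $\sigma$-strongly convex. Each local function may violate the subgradient inequality by $\delta$ times the distance. For a target error $\varepsilon$, put $H=L_fR/\varepsilon$ and $\varepsilon_0=\delta R$ in the convex case, and $H=L_f\sqrt{2/(\sigma\varepsilon)}$ and $\varepsilon_0=\delta^2/(2\sigma)$ in the strongly convex case. For algorithms whose numbers of rounds and oracle calls do not depend on the dimension, we prove that the communication cost jumps at exactly $\varepsilon_0$. Measured in network diameters, it is $\Theta(H)$ when $\varepsilon$ exceeds $\varepsilon_0$ by any fixed factor, and $\Theta(H^2)$ when $\varepsilon$ is below $\varepsilon_0$ by any fixed factor. The lower bounds need $H$ large, $\sigma R\le L_f/4$, and two large groups of nodes at a distance comparable to the diameter. We also show that randomization removes the jump at the price of a polylogarithmic dependence on the dimension. This gives a nearly quadratic separation between deterministic and randomized algorithms with polynomially many oracle calls. Our algorithms use noisy gradients, exact network averages, and one projection onto the constraint set.

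**Key words.** distributed optimization, approximate convexity, stochastic gradient, communication complexity, lower bound

**AMS subject classifications.** 93A14, 90C25, 68Q17

## 1. Introduction

Distributed subgradient methods minimize a sum of private functions by alternating local steps with exchanges between neighbors [3]. Yuan, Ho, and Hong [1] showed that such a method can handle noisy gradients and an inequality constraint with a single final projection, extending the centralized method of [2]. After $T$ rounds their error is $O(1/\sqrt T)$ for convex objectives and $O(\ln T/T)$ for strongly convex ones. They close by asking whether the curvature assumption on every local objective can be relaxed.

Two lines of work bear on that question. The first keeps all local functions convex and takes many local steps per round. The error then improves to $O(1/T)$ and $O(1/T^2)$, so the number of rounds drops to its square root. These orders are optimal on fixed networks [4, 5, 6] and on time-varying ones [7]; noisy gradients are treated in [6, 8].

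The second line allows nonconvex local functions. Asymptotic convergence for smooth functions with a convex sum is shown in [9], and stationarity rates for weakly convex functions are given in [10]. Lower bounds for unevenly distributed curvature are studied in [11]. For a nonsmooth convex sum one can always emulate a centralized method. In dimension $d$ this takes $O(\varepsilon^{-2})$ network averages with the subgradient method, $O(d^{1/4}/\varepsilon)$ with smoothing [5], or $\tilde O(d^{1/3}\varepsilon^{-2/3})$ with the parallel method of [12].

We address two questions that lie between these lines. (i) How much local convexity does the square-root saving in communication need? (ii) When the saving is lost, can it be recovered without paying a power of the dimension? We measure nonconvexity by the slope $\delta$ by which a local subgradient inequality may fail. With $H$ and $\varepsilon_0$ as in the abstract, and any fixed $\gamma\in(0,1]$, our results are as follows.

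- If $\varepsilon\ge(1+\gamma)\varepsilon_0$, then $O(H)$ network averages suffice, as for convex local functions (Theorem 3.3).
- If $\varepsilon\le\varepsilon_0/(1+\gamma)$ and $\sigma R\le L_f/4$, then in high dimension information must pass $\Omega(H^2)$ times between two groups of nodes (Theorem 4.1). The constant does not depend on $\delta$, and messages may have any size. A subgradient method attains this order. Thus, for every $\delta>0$, the exponents in [1] are eventually the best possible for dimension-free algorithms.
- A randomized algorithm reaches error $\varepsilon$ on either side of $\varepsilon_0$ with $H(1+\delta H/L_f)$ network averages, up to the cube of a logarithm that involves $d$ (Theorem 3.5). At $\varepsilon=\varepsilon_0/2$ this is nearly linear in $H$, while deterministic algorithms with polynomially many oracle calls need order $H^2$ already in polynomial dimension (Corollary 4.5).

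Section 2 states the problem. Section 3 gives the algorithms, section 4 gives the lower bounds, and section 5 concludes. Three lemmas are proved in the appendices.

*Notation and terminology.* The norm is Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $[a]_+=\max(a,0)$. The constants in $O(\cdot)$ are absolute unless $\gamma$ is said to be fixed.

## 2. Problem setting and assumptions

There are $N\ge2$ nodes. In round $t$ they send messages along the edges of a directed graph $\mathcal G(t)$. They solve

$$
\text{minimize}\quad f(x)=\frac1N\sum_{i=1}^Nf^i(x)\qquad\text{subject to}\quad x\in\mathcal X=\{x\in\mathbb R^d:g(x)\le0\},\tag{2.1}
$$

where $\mathcal X\subseteq\mathcal B=\{x:\|x\|\le R\}$. All nodes know $g$, and only node $i$ can access $f^i$. Let $x^*$ be a solution and $f^*=f(x^*)$.

**Assumption 1.** There is an integer $D$ such that, within any $D$ consecutive rounds, every node can reach every other node by a chain of messages.

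**Assumption 2.** The function $g:\mathbb R^d\to\mathbb R$ is convex and negative somewhere. Its subgradients have norm at most $L_g$ on $\mathcal B$, and norm at least $\rho>0$ wherever $g=0$.

**Assumption 3.** Each $f^i$ is $L_f$-Lipschitz on $\mathcal B$. It comes with a Borel map $\nabla f^i$, bounded in norm by $L_f$, such that

$$
f^i(y)\ge f^i(x)+\langle\nabla f^i(x),y-x\rangle-\delta\|y-x\|\qquad(x,y\in\mathcal B).\tag{2.2}
$$

**Assumption 4.** For some $\sigma\ge0$, the map $\nabla f=N^{-1}\sum_i\nabla f^i$ satisfies

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\sigma2\|y-x\|^2\qquad(x,y\in\mathcal B).
$$

A sample at $x$ gives node $i$ the vector $\nabla f^i(x)$ plus noise. Given the past, the noise has mean zero and second moment at most $L_n^2$. The constants above are known to the nodes.

**Remark 1.** Inequality (2.2) is the subgradient form of the approximate convexity studied in [13]. It holds for a convex function plus a $(\delta/2)$-Lipschitz perturbation. It always holds with $\delta=2L_f$, so we take $0\le\delta\le2L_f$. The oracle is unbiased and the average is convex, so every accuracy is attainable. The question is how many rounds it takes.

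**Remark 2.** Our algorithms communicate through *averaging steps*, in which every node contributes a vector and learns the exact mean. Relaying labeled vectors does this in $D$ rounds, with at most $N$ vectors per message. On a fixed undirected graph, a spanning tree does it in $2D$ rounds with one vector per message. The $B$-connected networks of [1] satisfy Assumption 1 with $D\le NB$. We do not use their weight matrices.

The following notation treats the two cases together. We restrict $\varepsilon>0$ to the stated range throughout.

| case | range | $R_\varepsilon$ | $H=L_fR_\varepsilon/\varepsilon$ | $\varepsilon_0$ |
|---|---|---|---|---|
| $\sigma=0$ | $\varepsilon\le L_fR$ | $R$ | $L_fR/\varepsilon$ | $\delta R$ |
| $\sigma>0$ | $\varepsilon\le\sigma R^2/2$ | $\sqrt{2\varepsilon/\sigma}$ | $L_f\sqrt{2/(\sigma\varepsilon)}$ | $\delta^2/(2\sigma)$ |

Assumption 4 at two antipodal points gives $\sigma R\le L_f$. Hence $H\ge1$ and $R_\varepsilon\le R$ in both cases.

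## 3. The algorithms and convergence results

As in [1, 2], we move the constraint into the objective. Put

$$
P=\frac{L_f}{\rho}[g]_+,\qquad F^i=f^i+P,\qquad F=f+P,\qquad G=L_f+\frac{L_fL_g}{\rho}+L_n.
$$

If $x\notin\mathcal X$, then $g(\Pi_{\mathcal X}x)=0$ and $x-\Pi_{\mathcal X}x$ is a positive multiple of a subgradient of $g$ at $\Pi_{\mathcal X}x$. Hence $[g(x)]_+\ge\rho\|x-\Pi_{\mathcal X}x\|$, and

$$
f(\Pi_{\mathcal X}x)\le F(x)\qquad(x\in\mathcal B).\tag{3.1}
$$

In particular, $x^*$ minimizes $F$ on $\mathcal B$. It therefore suffices to minimize $F$ and project once at the end. Each $F^i$ is $G$-Lipschitz, and its sampled gradients have second moment at most $G^2$.

### 3.1. A distributed proximal routine

Our building block is an augmented Lagrangian method with local stochastic steps, in the spirit of communication sliding [6].

> **Algorithm 1.** $\mathrm{Solve}(q,c,a,\omega)$.
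>
> **Input:** a common quadratic $q$ with Hessian $\lambda I$, $\lambda>0$; a point $c\in\mathcal B$; numbers $a,\omega>0$.
>
> **Set** $n=\lceil L_f/a\rceil$, $S=\lceil16G^2/(a^2n)\rceil$, $\beta=\omega n$, $\eta=1/(\omega nS)$, $y_0=u^i=c$, and $\pi_0^i=0$.
>
> **Iteration** ($k=1,\dots,n$):
> 1. Node $i$ repeats the following $S$ times. It samples a gradient $\hat g$ of $F^i$ at $u^i$ and replaces $u^i$ by
> $$\arg\min_{u\in\mathcal B}\Big\{\langle\hat g+\pi^i_{k-1},u\rangle+q(u)+\frac\beta2\|u-y_{k-1}\|^2+\frac1{2\eta}\|u-u^i\|^2\Big\}.$$
> Let $x_k^i$ be the mean of these $S$ new points.
> 2. The nodes compute $y_k=N^{-1}\sum_ix_k^i$ and set $\pi_k^i=\pi_{k-1}^i+\beta(x_k^i-y_k)$.
>
> **Output:** $\hat x=n^{-1}\sum_{k=1}^ny_k$.

Each local step is a projection onto a ball. One call uses $\lceil L_f/a\rceil$ averaging steps and $O(1+G^2/a^2)$ samples per node.

**Lemma 3.1.** *Under Assumptions 1–4, for every fixed $z\in\mathcal B$ and every $b\ge\delta$,*

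$$
\mathbf E\Big[(F+q)(\hat x)+\frac\lambda2\|\hat x-z\|^2-b\|\hat x-z\|\Big]\le(F+q)(z)+\frac{b^2}\lambda+\omega\|c-z\|^2+\frac{a^2}\omega.
$$

The proof is in Appendix A.

### 3.2. Accuracy above the threshold

To obtain the exact constant in $\varepsilon_0$, we use two quadratic terms. A strong moving term makes $b^2/\lambda$ negligible. A weak fixed term controls $b\|\hat x-z\|$.

> **Algorithm 2.** Anchored proximal algorithm.
>
> **Input:** $c_0\in\mathcal B$, $\kappa>0$, a positive $b\ge\delta$, and $\gamma\in(0,1]$.
>
> **Iteration** ($k=1,\dots,K=\lceil7/\gamma^2\rceil$): compute $c_k=\mathrm{Solve}(q_k,c_{k-1},\gamma b/7,\gamma\kappa/8)$, where
> $$q_k(x)=\frac\kappa2\|x-c_0\|^2+\frac{3\kappa}\gamma\|x-c_{k-1}\|^2.$$
>
> **Output:** $\bar c=K^{-1}\sum_{k=1}^Kc_k$.

**Lemma 3.2.** *Under Assumptions 1–4, for every fixed $z\in\mathcal B$,*

$$
\mathbf EF(\bar c)\le F(z)+(1+\gamma)\Big(\frac\kappa2\|z-c_0\|^2+\frac{b^2}{2\kappa}\Big).
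$$

*The algorithm uses $O(\gamma^{-3}(1+L_f/b))$ averaging steps and $O(\gamma^{-4}(1+G^2/b^2))$ samples per node.*

*Proof.* Put $d_k=\mathbf E\|c_k-z\|^2$, $\omega=\gamma\kappa/8$, and $a=\gamma b/7$. Apply Lemma 3.1 with $\lambda=\kappa+6\kappa/\gamma$, and use $(\kappa/2-\omega)t^2-bt\ge-b^2/(2\kappa-4\omega)$. This gives

$$
\mathbf EF(c_k)-F(z)\le\frac\kappa2d_0+\Big(\frac{3\kappa}\gamma+\omega\Big)(d_{k-1}-d_k)+\frac{b^2}{2\kappa-4\omega}+\frac{\gamma b^2}{6\kappa}+\frac{a^2}\omega.
$$

The last three terms are at most $1+\gamma/3$, $\gamma/3$, and $\gamma/3$ times $b^2/(2\kappa)$, respectively. Also $(3\kappa/\gamma+\omega)/K\le\gamma\kappa/2$. Average over $k$ and use the convexity of $F$. The costs are those of $K$ calls to Algorithm 1. ∎

**Theorem 3.3.** *Let Assumptions 1–4 hold, let $\gamma\in(0,1]$, and let $\varepsilon\ge(1+\gamma)\varepsilon_0$. The nodes can compute a common $\tilde x\in\mathcal X$ with $\mathbf Ef(\tilde x)-f^*\le\varepsilon$ using*

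$$
O(\gamma^{-5}H)\ \text{averaging steps},\qquad O(\gamma^{-6}G^2R_\varepsilon^2/\varepsilon^2)\ \text{samples per node},
$$

*and one projection onto $\mathcal X$. The algorithm makes no random choices of its own.*

*Proof.* (i) Let $\sigma=0$. Run Algorithm 2 with $c_0=0$, $b=\varepsilon/((1+\gamma)R)\ge\delta$, and $\kappa=b/R$. Lemma 3.2 with $z=x^*$ gives $\mathbf EF(\bar c)-f^*\le(1+\gamma)bR=\varepsilon$. Now apply (3.1).

(ii) Let $\sigma>0$. One run with $c_0=0$, $b=2L_f$, and $\kappa=b/R$ gives a point whose expected gap is at most $4L_fR\le E_0:=4L_f^2/\sigma$.

Put $\gamma'=\gamma/6$, so that $(1+\gamma')^4\le1+\gamma$. Put $s=\gamma'/(1+\gamma')$ and $E_k=(1-s^2)^kE_0$. Suppose that the current point $c$ has expected gap at most $E_k$, and that $E_k>\varepsilon$. Run Algorithm 2 from $c$ with $\gamma'$ in place of $\gamma$ and

$$
\kappa=\frac{\sigma}{\gamma'(1+\gamma')},\qquad b^2=b_k^2=\frac{2\sigma E_k}{(1+\gamma')^4}\ge\delta^2.
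$$

Conditionally on $c$, take $z=c+s(x^*-c)$. Strong convexity gives

$$
F(z)\le(1-s)F(c)+sf^*-\frac\sigma2s(1-s)\|c-x^*\|^2.
$$

The last term cancels $(1+\gamma')\frac\kappa2\|z-c\|^2$ exactly. By Lemma 3.2, the new expected gap is at most

$$
(1-s)E_k+s(1+\gamma')^3\frac{b_k^2}{2\sigma}=(1-s)E_k+s(1-s)E_k=E_{k+1}.
$$

Stop once $E_k\le\varepsilon$, and project. Since $E_0/\varepsilon=2H^2$, there are $O(\gamma^{-2}\ln(2H))$ stages. The $b_k$ decrease geometrically and remain at least $\sqrt{\sigma\varepsilon}$. Hence $\sum_kL_f/b_k=O(\gamma^{-2}H)$ and $\sum_kG^2/b_k^2=O(\gamma^{-2}G^2/(\sigma\varepsilon))$, which gives the stated costs. ∎

### 3.3. Accuracy below the threshold

We first record the baseline, which combines the subgradient method with Polyak's feasibility steps [15].

**Proposition 3.4.** *Under Assumptions 1–4 and for every $\delta$, expected error $\varepsilon$ is reached with $\lceil8H^2\rceil$ averaging steps and one projection onto $\mathcal X$. The algorithm makes no random choices, and its number of oracle calls is bounded independently of $d$.*

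*Proof.* To *correct* a point $x\in\mathcal B$, repeat

$$
x\leftarrow\Pi_{\mathcal B}\big(x-g(x)\nabla g(x)/\|\nabla g(x)\|^2\big)
$$

until $g(x)\le\rho\varepsilon/(2L_f)$. Each repetition lowers $\|x-x^*\|^2$ by at least $(\rho\varepsilon/(2L_fL_g))^2$, so the number of repetitions is bounded independently of $d$.

Let $x_1$ be the corrected origin. At the common point $x_k$, each node averages $\lceil1+L_n^2/L_f^2\rceil$ samples of $\nabla f^i$. Let $\hat g_k$ be the network mean, and let $x_{k+1}$ be the correction of $\Pi_{\mathcal B}(x_k-\eta_k\hat g_k)$. Then

$$
\mathbf E\|x_{k+1}-x^*\|^2\le(1-\sigma\eta_k)\mathbf E\|x_k-x^*\|^2-2\eta_k\mathbf E[f(x_k)-f^*]+2\eta_k^2L_f^2.
$$

Take $K=\lceil8H^2\rceil$ steps. If $\sigma=0$, use $\eta_k=R/(L_f\sqrt{2K})$ and let $\bar x$ be the mean iterate. If $\sigma>0$, use $\eta_k=2/(\sigma(k+1))$ and weights proportional to $k$, as in [16]. Telescoping bounds $\mathbf Ef(\bar x)-f^*$ by $L_fR\sqrt{2/K}$ and $4L_f^2/(\sigma(K+1))$, respectively. Both are at most $\varepsilon/2$. Since $P(\bar x)\le\varepsilon/2$, (3.1) finishes the proof. ∎

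Randomization can do better. Algorithm 1 combines gradients taken at different points, which creates an error of slope $\delta$. We will use it only to locate one common point at which a regularized gradient is small. The actual step then uses the unbiased gradient at that point.

First we smooth the problem, as in [17]. Let $\xi$ be uniform on the unit ball and let $0<r<R$. For a function $h$ on $\mathcal B$, put

$$
h_r(x)=\mathbf E\,h\big((1-r/R)x+r\xi\big),\qquad\nabla h_r(x)=(1-r/R)\,\mathbf E\,\nabla h\big((1-r/R)x+r\xi\big).
$$

The functions $f_r^i$ satisfy Assumption 3, and $P_r$ and $F_r$ are convex. One oracle call at a randomly perturbed point gives an unbiased sample of $\nabla F_r^i$ with second moment at most $G^2$. The proof of Lemma 3.1 uses nothing more than these facts and the $G$-Lipschitz property, so the lemma applies to $F_r$. Moreover,

$$
|F_r-F|\le2Gr,\qquad\|\nabla F_r(x)-\nabla F_r(y)\|\le\frac{dG}r\|x-y\|.\tag{3.2}
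$$

For the second bound, two balls of radius $r$ whose centers are $t\le2r$ apart share a ball of radius $r-t/2$. Their uniform distributions therefore differ by at most $dt/(2r)$ in total variation.

> **Algorithm 3.** Randomized distributed gradient algorithm.
>
> **Input:** $c_1\in\mathcal B$, a radius $R_0\le R$, and an accuracy $\varepsilon\le L_fR_0$.
>
> **Set** $b=\max(\delta,\varepsilon/R_0)$, $r=\varepsilon/(16G)$, $J=20+\lceil\log_2(dG^2R^2/\varepsilon^2)\rceil$, $\lambda_j=2^{j+1}(29Jb)^2/\varepsilon$, and $K=\lceil2\lambda_0R_0^2/\varepsilon\rceil$. All calls to Solve use the smoothed functions.
>
> **Iteration** ($k=1,\dots,K$):
> 1. Put $q_0=\frac{\lambda_0}2\|\cdot-c_k\|^2$. Starting from $c_k$, apply $x\leftarrow\mathrm{Solve}(q_0,x,b,\lambda_0/16)$ a total of $J$ times. Call the result $x_0$.
> 2. For $j=1,\dots,J$, put $q_j=q_{j-1}+\frac{\lambda_{j-1}}2\|\cdot-x_{j-1}\|^2$ and $x_j=\mathrm{Solve}(q_j,x_{j-1},b,\lambda_j/16)$. Put $w_k=x_J$.
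> 3. Each node averages $\lceil G^2/b^2\rceil$ fresh samples of $\nabla F_r^i(w_k)$. With $\hat g_k$ the network mean, set $c_{k+1}=\Pi_{\mathcal B}(c_k-\hat g_k/\lambda_0)$.
>
> **Output:** $\bar w=K^{-1}\sum_{k=1}^Kw_k$.

Step 2 is the recursive regularization of Allen-Zhu [18], and step 3 is an extragradient step [19].

**Theorem 3.5.** *Under Assumptions 1–4 and for every $\delta$, a randomized algorithm computes a common $\tilde x\in\mathcal X$ with $\mathbf Ef(\tilde x)-f^*\le\varepsilon$ using one projection onto $\mathcal X$ and*

$$
O\Big(H\Big(1+\frac{\delta H}{L_f}\Big)\ln^3\frac{2dGR}\varepsilon\Big)\ \text{averaging steps}.
$$

*It uses $O\big(G^2R_\varepsilon^2\varepsilon^{-2}\ln^3(2dGR/\varepsilon)\big)$ samples per node.*

*Proof.* Parts (i) and (ii) show that Algorithm 3 gives $\mathbf EF(\bar w)-f^*\le\varepsilon$ whenever $\mathbf E\|c_1-x^*\|^2\le R_0^2$. Part (iii) counts the cost. Write $\|Y\|_{L^2}=(\mathbf E\|Y\|^2)^{1/2}$.

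(i) Fix an outer iteration. The Hessian of $q_j$ is $\lambda_jI$. Let $p_j$ minimize $F_r+q_j$ on $\mathcal B$. Apply Lemma 3.1 with $z=p_j$, and use strong convexity and $\frac\lambda2t^2-bt\ge-\frac{b^2}{2\lambda}$. A call started at $x$ then returns $\hat x$ with

$$
\mathbf E\|\hat x-p_j\|^2\le\frac18\mathbf E\|x-p_j\|^2+\frac{35b^2}{\lambda_j^2}.\tag{3.3}
$$

Put $e_j=\|x_j-p_j\|_{L^2}$. After step 1,

$$
e_0^2\le4R^28^{-J}+40b^2/\lambda_0^2\le70b^2/\lambda_0^2.
$$

The last inequality follows from $\lambda_0R/b\le3364J^2GR/\varepsilon$ and $8^J\ge2^{20}4^J(GR/\varepsilon)^2$, with $J\ge20$.

The point $p_j$ is the image of $x_{j-1}$ under a proximal map that fixes $p_{j-1}$. Such maps are firmly nonexpansive, so

$$
\|p_j-p_{j-1}\|^2+\|x_{j-1}-p_j\|^2\le\|x_{j-1}-p_{j-1}\|^2.
$$

With (3.3), induction gives $e_j^2\le70b^2/\lambda_j^2$ for all $j$. It also follows that

$$
\|p_J-x_j\|_{L^2}\le e_j+\sum_{l=j}^{J-1}e_l\le\frac{27b}{\lambda_j}.
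$$

Write $p=p_J$ and $v=\sum_{j=0}^{J-1}\lambda_j(p-x_j)$. Then $\|v\|_{L^2}\le27Jb$, and the optimality condition for $p$ is

$$
\langle\nabla F_r(p)+v+\lambda_0(p-c_k),u-p\rangle\ge0\qquad(u\in\mathcal B).\tag{3.4}
$$

Finally, $e_J\le2^{-J}\varepsilon/(16b)$. Since $b\ge\varepsilon/R$, this gives $(dG/r)e_J\le b$ and $Ge_J\le\varepsilon/4$. The conditional variance of $\hat g_k$ is at most $b^2$, so (3.2) yields

$$
\|\hat g_k-\nabla F_r(p)-v\|_{L^2}\le b+b+27Jb\le29Jb.\tag{3.5}
$$

(ii) The projection in step 3, and (3.4) with $u=c_{k+1}$, give

$$
\langle\hat g_k,c_{k+1}-x^*\rangle\le\frac{\lambda_0}2\big(\|c_k-x^*\|^2-\|c_{k+1}-x^*\|^2-\|c_{k+1}-c_k\|^2\big),
$$

$$
\langle\nabla F_r(p)+v,p-c_{k+1}\rangle\le\frac{\lambda_0}2\big(\|c_{k+1}-c_k\|^2-\|c_{k+1}-p\|^2\big).
$$

Adding these and using Young's inequality, we obtain

$$
\langle\hat g_k,p-x^*\rangle\le\frac{\lambda_0}2\big(\|c_k-x^*\|^2-\|c_{k+1}-x^*\|^2\big)+\frac{\|\hat g_k-\nabla F_r(p)-v\|^2}{2\lambda_0}.
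$$

The samples in step 3 are drawn after $p$ and $w_k$ are determined. The expectation of the left side is therefore

$$
\mathbf E\langle\nabla F_r(w_k),p-x^*\rangle\ge\mathbf EF_r(w_k)-F_r(x^*)-Ge_J.
$$

Summing over $k$ and using (3.2) and (3.5),

$$
\mathbf EF(\bar w)-f^*\le\frac{\lambda_0R_0^2}{2K}+\frac{(29Jb)^2}{2\lambda_0}+\frac\varepsilon4+4Gr\le\varepsilon.
$$

(iii) We have $K=O(J^2b^2R_0^2/\varepsilon^2)$ and $b\le2L_f$. An outer iteration takes $O(JL_f/b)$ averaging steps and $O(JG^2/b^2)$ samples per node. The totals are

$$
O\Big(J^3\frac{L_fR_0}\varepsilon\Big(1+\frac{\delta R_0}\varepsilon\Big)\Big)\qquad\text{and}\qquad O\Big(J^3\frac{G^2R_0^2}{\varepsilon^2}\Big).
$$

If $\sigma=0$, take $c_1=0$ and $R_0=R$.

If $\sigma>0$, let $l_0\ge0$ be the least integer with $2^{l_0+2}\varepsilon\ge\sigma R^2$. For $l=l_0,\dots,0$, run Algorithm 3 with accuracy $2^l\varepsilon$ and $R_0^2=\min(R^2,2^{l+2}\varepsilon/\sigma)$. Start the first run at the origin and each later run at the previous output. Strong convexity gives the required bound on $\mathbf E\|c_1-x^*\|^2$, and the costs are bounded by geometric series dominated by $l=0$.

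In both cases, finish with (3.1). ∎

## 4. Lower bounds

We now allow much more general algorithms. Before and after each round, a node may make oracle calls at points of $\mathcal B$, each returning $f^i(x)$ and $\nabla f^i(x)$ without noise. Local computation and message sizes are unrestricted, and the nodes may share random bits. Every node outputs a point of $\mathcal X$. A *$(T,Q)$-algorithm* uses at most $T$ rounds and at most $Q$ oracle calls in total, whatever answers it receives.

Call the network *$\Delta$-separated* if it has disjoint sets $V_1,V_2$, each with at least $N/3$ nodes, such that every chain of messages from either set to the other spans at least $\Delta\ge1$ rounds. Every network is $1$-separated. Paths, rings, square grids, and complete graphs are $\Delta$-separated with $\Delta$ proportional to their diameter.

**Theorem 4.1.** *Consider a $\Delta$-separated network. Let $\sigma R\le L_f/4$ and $g(x)=\|x\|-R$. Suppose that a $(T,Q)$-algorithm has expected error at most $\varepsilon$ at every node, on every problem in $\mathbb R^d$ that satisfies Assumptions 3 and 4.*

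*(a) If $d\ge(Q+N)(R/R_\varepsilon)^2H^4$, then $T\ge\Delta(H/64-2)$, even for $\delta=0$.*

*(b) Let $\gamma\in(0,1]$ and $\varepsilon\le\varepsilon_0/(1+\gamma)$. Suppose that the algorithm is deterministic and $d\ge Q+N+H^2$, or that it is randomized and $d\ge(Q+N)(R/R_\varepsilon)^2e^{H^2}$. Then*

$$
T\ge\Delta\Big(\frac{\gamma H^2}{30000}-2\Big).
$$

*Part (b) holds even if each $f^i$ is required to be a convex function plus a $(\delta/2)$-Lipschitz function.*

Part (a) is essentially the bound of [4, 5], restated for this class of algorithms. Part (b) is the new result. The proof uses two lemmas. The first adapts the hidden-coordinate argument of [20, 21] to the network, and the second shows that our hard instance has a convex average.

Say that $V_1$ *owns* the odd indices and $V_2$ owns the even ones. Continuous piecewise affine functions $h^1,\dots,h^N$ on $\mathbb R^{m+1}$ form a *chain with margin $\nu$* if the following holds. For $0\le l\le m-1$ and every node $i$ outside the group that owns $l+1$,

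$$
h^i(z)=h^i(z_1,\dots,z_l,0,\dots,0)\quad\text{whenever }|z_j|<\nu\text{ for all }j>l.\tag{4.1}
$$

Given orthonormal $v_1,\dots,v_{m+1}\in\mathbb R^d$, define

$$
f^i(x)=h^i\big(\langle v_1,x\rangle,\dots,\langle v_{m+1},x\rangle\big)+\frac\sigma2\|x\|^2.\tag{4.2}
$$

Let $\nabla f^i(x)$ be the limit of the gradient at $x+(s,s^2,\dots,s^d)$ as $s\downarrow0$. The limit exists because this curve eventually avoids any finite set of hyperplanes. The rule is additive and depends only on the function near $x$. For a convex function it gives a subgradient.

**Lemma 4.2.** *Fix a chain with margin $\nu$ and a $(T,Q)$-algorithm with $T<\Delta(m-1)$. Let $\mathcal E$ be the event that, on (4.2), every output $x$ satisfies $|\langle v_m,x\rangle|<\nu$ and $|\langle v_{m+1},x\rangle|<\nu$.*

*If the algorithm is deterministic and $d\ge Q+N+m+1$, then $\mathcal E$ holds for some choice of the $v_j$. For any algorithm and uniformly random orthonormal $v_j$,*

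$$
\mathbf P(\mathcal E^c)\le\frac{(m+1)(Q+N)R^2}{\nu^2(d-m)}.
$$

The proof is in Appendix B.

For $\mu\in(0,1)$ and real $\alpha_1,\alpha_2,\tau$, define

$$
\varphi_k=\max\{0,\ \alpha_k,\ (1-\mu)\alpha_k+\tau\},\qquad\psi_k=\max\{\alpha_k,(1-\mu)\alpha_k\}\qquad(k=1,2),
$$

$$
A=[\alpha_1]_++[\alpha_2]_+,\qquad M=\max\{0,\alpha_1,\alpha_2\},\qquad\chi=[-\tau-\mu A]_+-[\tau-\mu M]_+.
$$

**Lemma 4.3.** *We have*

$$
\varphi_1+\varphi_2+\chi=\max\{\psi_1+\varphi_2,\ \psi_2+\varphi_1,\ (1-\mu)A-\tau\}.
$$

*In particular, this function is convex in $(\alpha_1,\alpha_2,\tau)$ and nondecreasing in $\alpha_1$ and $\alpha_2$.*

The proof is in Appendix C.

*Proof of Theorem 4.1.* Put $L_0=L_f/8$. We may assume that the claimed bounds are positive. We prove (b) in four parts, and then (a).

(i) *The instance.* Put $\delta_\varepsilon=\varepsilon/R$ if $\sigma=0$, and $\delta_\varepsilon=\sqrt{2\sigma\varepsilon}$ otherwise. In both cases,

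$$
\frac{L_f}H\le\delta_\varepsilon\le\frac{2L_f}H,\qquad\delta_\varepsilon R_\varepsilon-\frac\sigma2R_\varepsilon^2=\varepsilon,\qquad\delta\ge\sqrt{1+\gamma}\,\delta_\varepsilon\ge(1+0.4\gamma)\delta_\varepsilon.\tag{4.3}
$$

Choose

$$
\delta_0=\Big(1+\frac\gamma4\Big)\delta_\varepsilon,\qquad\mu=\frac{\gamma\delta_\varepsilon}{40L_0},\qquad m=\Big\lfloor\frac{\gamma L_0^2}{72\delta_0^2}\Big\rfloor,\qquad t^*=\frac{R_\varepsilon}{1+\gamma/16},
$$

$$
z_0=\frac{3\delta_0t^*}{L_0},\qquad\nu_1=\frac{2^{-m}z_0}8,\qquad\nu=\frac{\gamma\nu_1}{100}.
$$

Since $\gamma H^2>60000$, we have $\delta_0\le L_f/16$, $\mu\le0.01$, and $m\ge2$. Also $\gamma H^2/30000-1\le m\le H^2/4608$.

For $z\in\mathbb R^{m+1}$, with $z_0$ the constant above, define

$$
a_j=L_0\Big(\frac{z_{j-1}}2-z_j-2\nu_1\Big)\quad(1\le j\le m),\qquad\tau=\delta_0(z_{m+1}-\nu),
$$

$$
\alpha_1=\max_{j\text{ odd}}a_j,\qquad\alpha_2=\max_{j\text{ even}}a_j.
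$$

Set $h^i=(N/|V_k|)\varphi_k+\chi$ for $i\in V_k$, and $h^i=\chi$ for all other nodes.

(ii) *The assumptions hold.* The mean of the $h^i$ is $\varphi_1+\varphi_2+\chi$. The $\alpha_k$ are convex and $\tau$ is affine, so this mean is convex in $z$ by Lemma 4.3. Hence (4.2) satisfies Assumption 4.

Each $\alpha_k$ is $1.2L_0$-Lipschitz. The two brackets in $\chi$ are never both positive. The gradient of $\chi$ on each affine piece is therefore either zero or within $2.4\mu L_0$ of $-\nabla\tau$. By (4.3), $\chi+\tau/2$ has Lipschitz constant at most

$$
\frac{\delta_0}2+2.4\mu L_0=\frac{(1+0.37\gamma)\delta_\varepsilon}2\le\frac\delta2.
$$

The remainder $h^i-(\chi+\tau/2)$ is convex. Thus $f^i$ is a convex function plus a $(\delta/2)$-Lipschitz one, and (2.2) holds. On $\mathcal B$, its Lipschitz constant and gradient norm are at most

$$
3(1.2L_0+\delta_0)+\delta_0+2.4\mu L_0+\sigma R<L_f.
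$$

(iii) *The functions form a chain.* If $a_j\le L_0\nu_1$ for every $j$, then $z_j\ge z_{j-1}/2-3\nu_1$ for every $j$. This gives $z_m\ge2^{-m}z_0-6\nu_1=2\nu_1$.

Now suppose that $|z_m|<\nu$ and $|z_{m+1}|<\nu$. Some $a_j$ then exceeds $L_0\nu_1$, so $A>L_0\nu_1$. Hence

$$
0<-\tau<2\delta_0\nu\le\mu L_0\nu_1<\mu A.
$$

It follows that

$$
\chi=0,\qquad\varphi_1=[\alpha_1]_+,\qquad\varphi_2=[\alpha_2]_+.\tag{4.4}
$$

Let $l\le m-1$ and $|z_j|<\nu$ for all $j>l$. Then (4.4) applies, and $a_j<0$ for $j\ge l+2$. At a node outside the group that owns $l+1$, the value of $h^i$ is thus determined by $a_1,\dots,a_l$. This is (4.1).

(iv) *The gap.* On the event $\mathcal E$, (4.4) shows that every output has $f\ge0$.

Consider instead $z_1=\dots=z_m=z_0$ and $z_{m+1}=t^*$. Since $9m\delta_0^2/L_0^2\le\gamma/8$, the point $\sum_jz_jv_j$ has norm at most $t^*\sqrt{1+\gamma/8}\le R_\varepsilon$. At this point $\alpha_k\le-\frac32\delta_0t^*$ and $0\le\tau\le\delta_0t^*$. Thus $\varphi_1=\varphi_2=0$ and $\chi=-\tau$.

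The parameters satisfy $\delta_0t^*\ge(1+\gamma/6)\delta_\varepsilon R_\varepsilon$ and $\delta_0\nu\le\gamma\varepsilon/24$. By (4.3),

$$
f^*\le-\delta_0t^*+\delta_0\nu+\frac\sigma2R_\varepsilon^2\le-\Big(1+\frac\gamma8\Big)\varepsilon.
$$

Suppose that $T<\Delta(m-1)$. In the deterministic case, Lemma 4.2 gives an instance with error greater than $\varepsilon$.

In the randomized case, note that $\nu\ge\gamma2^{-m}R_\varepsilon/(37H)$ and $1/\gamma\le H^2$. The assumed dimension then gives $\mathbf P(\mathcal E^c)\le\gamma/20$. Averaged over instances, the expected error is at least $(1-\gamma/20)(1+\gamma/8)\varepsilon>\varepsilon$.

Both conclusions contradict the hypothesis. Hence $T\ge\Delta(m-1)$, which proves (b).

(v) *Proof of (a).* Take $m=\lfloor H/64\rfloor$, $z_0=R_\varepsilon/\sqrt m$, and $\nu=z_0/(6m)$. For $i\in V_k$, set

$$
h^i(z)=\frac N{|V_k|}\frac{L_0}{\sqrt m}\sum_{j\le m\text{ owned by }V_k}[z_{j-1}-z_j-2\nu]_+,
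$$

and set $h^i=0$ for the other nodes. These functions are convex and $3L_0$-Lipschitz, and they form a chain with margin $\nu$.

The point with $z_1=\dots=z_m=z_0$ and $z_{m+1}=0$ shows that $f^*\le\varepsilon$. If $|z_m|<\nu$, the $m$ brackets sum to at least $z_0/2$, so $f\ge L_0R_\varepsilon/(2m)\ge4\varepsilon$. If $T<\Delta(m-1)$, Lemma 4.2 gives $\mathbf P(\mathcal E)\ge1/2$, and the expected error is at least $3\varepsilon/2$. This proves (a). ∎

**Remark 3.** In the instance for (b), the algorithm sees only a feasibility problem whose residual halves with each newly discovered coordinate. A few exchanges make that residual negligible. However, the descent direction $v_{m+1}$ stays invisible until the whole chain has been discovered. Convexity of the average requires a move along $v_{m+1}$ to be accompanied by a move of relative size about $1/H$ in each chain coordinate. The ball has room for about $H^2$ such coordinates.

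Call an algorithm *dimension-free* if it works for every $d$, with $T$ and $Q$ independent of $d$. Theorem 3.3, Proposition 3.4, and Theorem 4.1 together locate the threshold.

**Corollary 4.4.** *Fix $\gamma\in(0,1]$. Let $\sigma R\le L_f/4$ and $\gamma H^2\ge10^5$, and let the network be $\Delta$-separated with $\Delta=\Omega(D)$. Under Assumptions 1–4, the least number of rounds in which a dimension-free algorithm, deterministic or randomized, guarantees expected error $\varepsilon$ is*

$$
\Theta(DH)\quad\text{if }\varepsilon\ge(1+\gamma)\varepsilon_0,\qquad\qquad\Theta(DH^2)\quad\text{if }\varepsilon\le\frac{\varepsilon_0}{1+\gamma}.
$$

Theorems 3.5 and 4.1(b) give the separation in polynomial dimension.

**Corollary 4.5.** *Consider a $\Delta$-separated network under Assumptions 1, 3, and 4. Let $\sigma=0$, $g(x)=\|x\|-R$, $L_n=0$, and $\varepsilon=\delta R/2$, so that $H=2L_f/\delta$. Let $d=Q+N+\lceil H^2\rceil$. Every deterministic algorithm with at most $Q$ oracle calls needs at least $\Delta(H^2/30000-2)$ rounds in the worst case. Algorithm 3 needs $O(DH\ln^3(2dH))$ rounds and $O(H^2\ln^3(2dH))$ calls per node.*

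**Remark 4.** We compare these results with earlier ones. At $\delta=0$, Theorem 3.3 has the same dependence on accuracy as [5, 6, 7, 8], all of which assume convex local functions.

An error term proportional to $\delta R$ is familiar for subgradient methods with biased oracles [14]. In Theorem 4.1 the oracle is exact, and $\delta R$ marks a change in the cost of communication.

Randomization is known to help in finite sums through the number of summands [20], and in finding stationary points of nonsmooth nonconvex functions [22]. Corollary 4.5 concerns a convex objective, holds for two nodes, and changes the exponent of $1/\varepsilon$. Theorem 3.5 also shows that the randomized case of Theorem 4.1(b) cannot hold in general with a polynomial bound on the dimension.

## 5. Conclusion

We determined how the dimension-free communication cost of nonsmooth distributed optimization depends on the local convexity defect $\delta$, under the conditions of Corollary 4.4. The square-root saving from local computation persists down to the error $\delta R$, or $\delta^2/(2\sigma)$ for a strongly convex average, and is lost entirely below it. Randomization replaces this jump by the gradual factor $1+\delta H/L_f$, at a polylogarithmic cost in the dimension.

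Two questions remain. In polynomial dimension, Theorem 4.1(a) shows that the randomized bound is optimal up to logarithms when $\varepsilon$ is at least a constant multiple of $\varepsilon_0$; we have not proved this for much smaller $\varepsilon$. It would also be useful to replace exact averaging by the weighted neighbor averaging of [1].

## Appendix A. Proof of Lemma 3.1

It suffices to treat $b=\delta$. Consider one local step of node $i$ in iteration $k$, from $u$ to $u'$. Define the convex function

$$
C_k^i(w)=\langle\pi_{k-1}^i,w-z\rangle+\frac\beta2\big(\|w-y_{k-1}\|^2+\|w-z\|^2-\|z-y_{k-1}\|^2\big).
$$

The function minimized in this step is $(\lambda+\beta+1/\eta)$-strongly convex. Comparing its values at $u'$ and $z$ gives

$$
\langle\hat g,u'-z\rangle+q(u')-q(z)+\frac\lambda2\|u'-z\|^2+C_k^i(u')\le\frac{\|u-z\|^2-\|u'-z\|^2-\|u'-u\|^2}{2\eta}.
$$

By (2.2) and the convexity of $P$, the conditional mean of $\langle\hat g,u-z\rangle$ is at least $F^i(u)-F^i(z)-\delta\|u-z\|$. The function $F^i-\delta\|\cdot-z\|$ is $3G$-Lipschitz. Also,

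$$
\mathbf E\Big[(\|\hat g\|+3G)\|u'-u\|-\frac{\|u'-u\|^2}{2\eta}\Big]\le\frac\eta2\mathbf E(\|\hat g\|+3G)^2\le8\eta G^2.
$$

Therefore

$$
\begin{aligned}
\mathbf E\Big[(F^i+q)(u')-(F^i+q)(z)&+\frac\lambda2\|u'-z\|^2-\delta\|u'-z\|+C_k^i(u')\Big]\\
&\le\frac{\mathbf E\|u-z\|^2-\mathbf E\|u'-z\|^2}{2\eta}+8\eta G^2.
\end{aligned}\tag{A.1}
$$

We average (A.1) over all $NnS$ local steps, and write $\operatorname{av}$ for this average. The right side telescopes to at most $\|c-z\|^2/(2\eta nS)+8\eta G^2$.

For the left side, note that $\operatorname{av}u'=\hat x$. Put

$$
\bar x^i=\frac1n\sum_kx_k^i,\qquad V^2=\operatorname{av}\|u'-\hat x\|^2,\qquad W^2=\frac1N\sum_i\|\bar x^i-\hat x\|^2.
$$

*Quadratic and distance terms.* We have

$$
\operatorname{av}\Big[q(u')+\frac\lambda2\|u'-z\|^2\Big]=q(\hat x)+\frac\lambda2\|\hat x-z\|^2+\lambda V^2,\qquad\operatorname{av}\|u'-z\|\le\|\hat x-z\|+V.
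$$

*Objective terms.* Apply (2.2) with base point $\bar x^i$ to each iterate of node $i$. The linear terms average to zero. Since a mean minimizes the mean squared distance, $\operatorname{av}\|u'-\bar x^i\|\le V$. The Lipschitz property of $f^i$ and the convexity of $P$ now give

$$
\operatorname{av}F^i(u')\ge F(\hat x)-\delta V-L_fW.
$$

*Coupling terms.* By convexity, the mean of $C_k^i(u')$ over the $S$ steps of iteration $k$ is at least $C_k^i(x_k^i)$. Using $\sum_i\pi_{k-1}^i=0$,

$$
\begin{aligned}
\frac1N\sum_iC_k^i(x_k^i)&\ge\frac1N\sum_i\big(\langle\pi_{k-1}^i,x_k^i-y_k\rangle+\beta\|x_k^i-y_k\|^2\big)+\frac\beta2\big(\|y_k-z\|^2-\|y_{k-1}-z\|^2\big)\\
&\ge\frac1{2\beta N}\sum_i\big(\|\pi_k^i\|^2-\|\pi_{k-1}^i\|^2\big)+\frac\beta2\big(\|y_k-z\|^2-\|y_{k-1}-z\|^2\big).
\end{aligned}
$$

Since $\pi_n^i=\beta n(\bar x^i-\hat x)$, summing over $k$ gives

$$
\operatorname{av}C_k^i(u')\ge\frac{\beta n}2W^2-\frac\beta{2n}\|c-z\|^2.
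$$

Finally, $2\delta V-\lambda V^2\le\delta^2/\lambda$ and $L_fW-\beta nW^2/2\le L_f^2/(2\beta n)$. The left side of the lemma is thus at most

$$
(F+q)(z)+\frac{\delta^2}\lambda+\Big(\frac\beta{2n}+\frac1{2\eta nS}\Big)\|c-z\|^2+\frac{L_f^2}{2\beta n}+8\eta G^2.
$$

The coefficient of $\|c-z\|^2$ equals $\omega$, and each of the last two terms is at most $a^2/(2\omega)$. ∎

## Appendix B. Proof of Lemma 4.2

Call the local work after round $t$ *phase $t$*, with phase $0$ preceding the first round. *Epoch $e$* consists of phases $e\Delta,\dots,e\Delta+\Delta-1$. Only $\Delta-1$ rounds occur inside an epoch, so no chain of messages inside it joins $V_1$ and $V_2$.

Assign a level to each node in each phase of epoch $e$. The level is $e+1$ if the node belongs to the group that owns $e+1$, or can have been reached from that group by a chain of messages inside the epoch. Otherwise the level is $e$. The levels have three properties:

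- they never decrease with time or along a message;
- a node at level $l$ lies outside the group that owns $l+1$;
- they are at most $m-1$, because $T<\Delta(m-1)$.

Define a surrogate run in which a call at level $l$ is answered from the function

$$
x\mapsto h^i\big(\langle v_1,x\rangle,\dots,\langle v_l,x\rangle,0,\dots,0\big)+\frac\sigma2\|x\|^2.
$$

Count the $N$ outputs as further query points. By induction, everything done at level $l$ in this run depends only on $v_1,\dots,v_l$ and the algorithm's random bits.

Suppose that every query point $x$ at each level $l$ satisfies $|\langle v_j,x\rangle|<\nu$ for all $j>l$. By (4.1), the surrogate and true functions then agree near each query point. The two runs therefore coincide, and $\mathcal E$ holds.

For a deterministic algorithm, choose the $v_j$ in order. Take $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all query points of level below $j$. Those points are already determined, and there are at most $Q+N$ of them. The choice is therefore possible when $d\ge Q+N+m+1$.

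For random $v_j$, condition on the algorithm's random bits and on $v_1,\dots,v_{j-1}$. Then $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. For each query point $x$ of level below $j$, Chebyshev's inequality gives

$$
\mathbf P\big(|\langle v_j,x\rangle|\ge\nu\big)\le\frac{R^2}{\nu^2(d-m)}.
$$

A union bound over these points and over $j$ completes the proof. ∎

## Appendix C. Proof of Lemma 4.3

By symmetry, assume $\alpha_1\ge\alpha_2$.

First let $\tau\le0$. Then $\varphi_k=[\alpha_k]_+$, and the left side equals $\max\{A,(1-\mu)A-\tau\}$. The first two terms on the right are at most $A$. If $\alpha_1\ge0$, the first equals $A$. If $\alpha_1<0$, then $A=0$ and both sides equal $-\tau$.

Now let $\tau>0$, so that $\chi=-[\tau-\mu[\alpha_1]_+]_+$. We have

$$
\varphi_k-\psi_k=\begin{cases}[\tau-\mu\alpha_k]_+,&\alpha_k\ge0,\\ \max\{\tau,-(1-\mu)\alpha_k\},&\alpha_k<0.\end{cases}
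$$

This is nonincreasing in $\alpha_k$, so $\psi_1+\varphi_2\ge\psi_2+\varphi_1$. There are two cases.

If $(1-\mu)\alpha_1\ge-\tau$, then $\chi=\psi_1-\varphi_1$, and the left side is $\psi_1+\varphi_2$. This is at least $A$ when $\alpha_1\ge0$, and at least $-\tau$ when $\alpha_1<0$. Either way it dominates the third term on the right.

If $(1-\mu)\alpha_1<-\tau$, then $\varphi_1=\varphi_2=A=0$ and $\psi_1<-\tau$. Both sides equal $-\tau$.

Each term of the maximum is convex and is nondecreasing in $\alpha_1$ and $\alpha_2$, which gives the last assertion. ∎
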